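# The value of symmetry in conformal prediction: minimax excess width with penalized asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction band can be forced to be symmetric around a point prediction, left free, or penalized towards symmetry. Allain, Da Veiga and Staber (2026) observed in experiments that the intermediate choice can beat the other two, even for symmetric noise. We determine when this happens and by how much.

Our risk is the mean width in excess of the best valid band with a given width profile. For homoscedastic unimodal noise and a constant profile, this benchmark is the shortest valid band. We assume that the conditional density is $\gamma$-Hölder, with $0<\gamma\le1$, and that the benchmark is a density level set whose center has smoothness $\beta\neq d$ in dimension $d$.

We obtain the minimax rates with and without symmetry. Symmetry improves the exponent exactly when $\beta>d$ or $\gamma>1/2$. For symmetric unimodal noise with $\beta>d$ and $\gamma<1/2$, the rate is $n^{-(1+\gamma)/2}+n^{-3\beta/(4\beta+2d)}$. A penalized band attains it, while unpenalized asymmetric bands and symmetric bands around linear smoothers are polynomially slower in the worst case.

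One conformal procedure, given $\beta$ and a bound on the model constants, attains all these rates without knowing $\gamma$ or whether the noise is symmetric. It loses only a factor $\sqrt{\log n}$, for skewed noise with $\beta>d$, and we prove that this loss is unavoidable.

## 1. Introduction

Conformal prediction (CP) guarantees marginal coverage whatever the shape of the band, so the shape can be chosen for efficiency. One basic decision is whether the band should extend equally far on both sides of the point prediction. A symmetric band suffers from skewed noise and from bias in the predictor. An asymmetric band can correct both, but the correction must be estimated.

Allain et al. (2026) connect the two with a penalty on the difference between the lower and upper half-widths. Their theory concerns representation, computation, and bounds on asymmetry and local coverage. The gain from an intermediate penalty is supported by experiments. This leaves three questions:

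- How much width does symmetry save?
- Is an intermediate penalty better than both extremes by more than a constant?
- What does it cost not to know whether the noise is symmetric?

**Contributions.** We answer these questions in the model of Section 2. The governing quantity is the distance $a$ between the point predictor and the center of the best band, which combines skewness and model bias. Theorem 3.1 bounds the excess width of a penalized band at every value of $a$. Theorem 3.3 matches it, up to a logarithmic factor that matters only for nearly constant $a$. Theorem 3.5 shows that both extremes can lose a power of $n$, and Theorem 3.6 gives the price of adaptation. Section 4 compares the rates, and all proofs are in Appendix A.

Our learning problem imposes coverage $1-\alpha$ on the training set. The upper bounds do not concern the convex 100% coverage program of Allain et al. The lower bounds of Theorems 3.3 and 3.6 apply to every valid method, including theirs.

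## 2. Conformal prediction and asymmetry

**Split conformal prediction.** We observe independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$ and fix $\alpha\in(0,1)$ and a constant $M\ge1$. A point predictor $\widehat m$ and a *width profile* $w\ge0$ come from separate data. We treat them as fixed and assume that both are bounded by $M$. For a center function $c$ and $t\in\mathbb R$, let

$$S_c(x,y)=|y-c(x)|-w(x),\qquad I_{c,t}(x)=\{y:S_c(x,y)\le t\}.$$

We learn $\widehat c$ on a training set of size $n$. We then let $\widehat q$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest score on $n$ calibration points. By exchangeability, $I_{\widehat c,\widehat q}$ has marginal coverage at least $1-\alpha$ under every distribution.

**Accounting for asymmetry.** Write $f_{\rm up}=w+t+(c-\widehat m)$ and $f_{\rm low}=w+t-(c-\widehat m)$. Then $I_{c,t}=[\widehat m-f_{\rm low},\widehat m+f_{\rm up}]$, and the training set penalty of Allain et al. is proportional to

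$$\|c-\widehat m\|_n^2=\frac1n\sum_{i=1}^n\big(c(X_i)-\widehat m(X_i)\big)^2 .$$

Thus $w$ carries the adaptivity of the band and $c-\widehat m$ carries its asymmetry. We study the latter for a given $w$, and do not require the band to contain $\widehat m$. Other routes to asymmetry include signed residuals (Linusson et al., 2014), quantile regression (Romano et al., 2019), a learned tilt (Marques F. & Graziadei, 2026) and unequal tail allocations (Wang, 2026).

**Earlier work on width.** Lei et al. (2018) showed that, for smooth symmetric noise, the error of the predictor affects the oracle width only at second order. Zhai et al. (2026) obtain a related gain for time series. Lei & Wasserman (2014) give minimax rates for bands built from density estimates, under a margin condition.

Minimizing a quantile of the absolute residuals goes back to Rousseeuw (1984), and was analysed for CP by Le Bars & Humbert (2025); see also Scott & Nowak (2006). This is the unpenalized end of our problem. To our knowledge, no earlier result gives the minimax width between the two ends or the cost of adapting to symmetry.

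Our tools include the excess mass (Polonik, 1995), sieves and localized empirical processes (Mammen & Tsybakov, 1999; Koltchinskii, 2006; Audibert & Tsybakov, 2007), and variance penalization (Maurer & Pontil, 2009). The adaptation bound follows the pattern of Lepski (1990) and Brown & Low (1996).

**The model.** Let $\mathcal F$ be the set of functions bounded by $M$ with norm at most $M$ in one of two spaces: the Hölder space $C^\beta$, $\beta>0$, or the Sobolev space $H^\beta$, $\beta>d/2$. The latter is the RKHS of a Matérn kernel. We put $\rho=d/\beta$ and assume $\rho\ne1$.

**Assumption 2.1.** $\mathbb EY^2\le M$. The conditional density satisfies $p(y|x)\le M$ and $|p(y|x)-p(y'|x)|\le M|y-y'|^\gamma$, for some $\gamma\in(0,1]$.

**Assumption 2.2.** There are $c^\star\in\mathcal F$, $q^\star\ge1/M$ and a function $\mu\ge1/M$ with the following properties. The band $I^\star=I_{c^\star,q^\star}$ has coverage $1-\alpha$. Moreover, $p(\cdot|x)\ge\mu(x)$ on $I^\star(x)$, and $p(\cdot|x)\le\mu(x)$ outside it.

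The level set property holds for every $w$ when the noise is conditionally symmetric and unimodal, with $c^\star$ the center of symmetry. It also holds for homoscedastic unimodal noise of any skewness when $w=0$. No margin condition is imposed: the density may be flat near the endpoints.

The band $I^\star$ is the shortest valid band of the form $I_{c,t}$, by Lemma A.1(i). When $\mu$ is constant, it is the shortest among all valid prediction sets.

Let $\mathcal M$ be the class of laws satisfying both assumptions. Let $\mathcal M_{\rm sym}\subset\mathcal M$ contain those for which $p(\cdot|x)$ is unimodal and symmetric about $c^\star(x)$. The *effective asymmetry* is

$$a=\|c^\star-\widehat m\|,\qquad \|\cdot\|=\|\cdot\|_{L^2(P_X)},$$

and $\mathcal M(\bar a)$ is the subclass where $a\le\bar a$.

A *procedure* $\widehat I$ maps at most $3n$ observations, possibly at random, to measurable prediction sets. It is *valid* on a class if $\mathbb P(Y\in\widehat I(X))\ge1-\alpha$ throughout that class. Its risk is

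$$R(\widehat I,P)=\mathbb E|\widehat I(X)|-\mathbb E|I^\star(X)|.$$

Constants, including those hidden in $\lesssim$, may depend on $\alpha,\beta,\gamma,d,M$ and the penalty constant $K$ below. We take $n$ large enough in terms of these quantities.

## 3. Penalized learning of asymmetric prediction bands

Let $u_j=2^{-j}$ and $J=\lfloor\log_2n/(1+\rho)\rfloor$. We use uniformly bounded finite sets of functions $\mathcal G_0,\dots,\mathcal G_J$ such that, in the sup norm,

$$\log|\mathcal G_j|\lesssim u_j^{-\rho},\qquad \operatorname{dist}(c,\mathcal G_j)\lesssim u_j\quad\text{for all }c\in\mathcal F\cup\bigcup_{k\ge j}\mathcal G_k. \tag{1}$$

Minimal nets of $\mathcal F$ have these properties (Kolmogorov & Tikhomirov, 1959; Birman & Solomjak, 1967). A *candidate* is either $\widehat m$ or a function $c\in\mathcal G_j$ labelled by its level $j$.

### 3.1. Symmetric penalization

Put $\tau(u)=n^{-1/2}u^{(1-\rho)/2}$. Set $\Psi(\widehat m)=0$ and, for $c\in\mathcal G_j$,

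$$\Psi(c)=\max\{\tau(u_j),\tau(r)\}+\sqrt{\frac{r\log n}{n}},\qquad r=\max\{u_j,\|c-\widehat m\|_n\}.$$

Our learning problem, over candidates $c$ and real numbers $t$, is

$$\min_{c,\,t}\ \ t+K\,\Psi(c)\qquad\text{s.t.}\qquad \frac1n\sum_{i=1}^n\mathbf 1\{Y_i\in I_{c,t}(X_i)\}\ge1-\alpha. \tag{2}$$

The first term minimizes the mean width, and the second pulls the band towards symmetry. We calibrate the solution $\widehat c$ by split CP and call the result $\widehat I_K$. The choice $K=0$ gives the unpenalized asymmetric band, and $K=\infty$ gives the symmetric one.

The rates involve two scales,

$$\delta_n=n^{-1/(2+\rho)},\qquad \epsilon_n=n^{-1/(1+2\gamma+\rho)}.$$

The first is the usual regression rate. The second solves $\epsilon_n^{1+\gamma}=\tau(\epsilon_n)$. Define

$$\psi_n(a)=\begin{cases}a^{1+\gamma}&\text{if } a\le\epsilon_n,\\[2pt] n^{-1/2}a^{(1-\rho)/2}&\text{if } a>\epsilon_n\text{ and }\beta>d,\\[2pt] \epsilon_n^{1+\gamma}&\text{if } a>\epsilon_n\text{ and }\beta<d.\end{cases}$$

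**Theorem 3.1 (Excess width).** *There is $K_0$, depending only on $M,\beta,d$ and the constants in (1), such that for $K\ge K_0$ and every $P\in\mathcal M$,*

$$R(\widehat I_K,P)\lesssim n^{-(1+\gamma)/2}+\psi_n(a)+\mathbf 1\{a>\epsilon_n\}\sqrt{\frac{a\log n}{n}}.$$

*The last term is $O(\psi_n(a))$ if $\beta<d$ or if $a\le(\log n)^{-1/\rho}$.*

The procedure uses neither $a$ nor $\gamma$. Intuitively, moving the center by $r$ changes the coverage status of only about $nr$ observations. A small correction of the center is therefore much less noisy than a free one, and $\Psi$ charges each correction its own noise level.

**Proposition 3.2 (Computation).** *For the Hölder ball with fixed $\beta,d,M$, the sets $\mathcal G_j$ can be chosen so that (2) is solved exactly in a number of operations polynomial in $n$.*

### 3.2. Minimax rates

All lower bounds below are for $w=0$ and $M\ge M_0(\alpha)$. They use a uniform design and laws with constant $\mu$, so the benchmark is the shortest valid prediction set.

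**Theorem 3.3 (Lower bounds).**

1. *Let $\widehat m=0$ and $0\le\bar a\le1$. Every procedure valid on $\mathcal M(\bar a)$ satisfies*
$$\sup_{\mathcal M(\bar a)}R\gtrsim n^{-(1+\gamma)/2}+\psi_n(\bar a).$$
2. *Every procedure valid on $\mathcal M_{\rm sym}$ satisfies*
$$\sup_{\mathcal M_{\rm sym}}R\gtrsim n^{-(1+\gamma)/2}+\psi_n(\delta_n).$$

**Corollary 3.4 (The value of symmetry).** *For $w=0$ and $M\ge M_0(\alpha)$, the minimax risks of valid procedures are of order*

$$n^{-(1+\gamma)/2}+\psi_n(\delta_n)\ \text{ on }\mathcal M_{\rm sym},\qquad\qquad \psi_n(1)\ \text{ on }\mathcal M.$$

*Let $K\ge K_0$, and let $\widehat m$ be the median regression estimator of Section A.4. Then, for any profile $w$, the single procedure $\widehat I_K$ attains both rates, except that its bound on $\mathcal M$ is $\sqrt{\log n/n}$ when $\beta>d$.*

We next compare with the two ends. A procedure is *symmetric* if it outputs intervals centered at $\widehat m(x)$, with arbitrary data-dependent lengths. A *linear smoother* is a predictor $\sum_iW_i(x)Y_i$ whose weights do not depend on the responses. Examples are kernel ridge regression and Gaussian process means with fixed hyperparameters.

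**Theorem 3.5 (The two ends).** *In parts 1 and 2, the procedure is valid on the class over which the supremum is taken.*

1. *If $\widehat m=0$ and $\bar a\le1$, every symmetric procedure has $\sup_{\mathcal M_{\rm sym}\cap\mathcal M(\bar a)}R\gtrsim\bar a^{1+\gamma}$.*
2. *If $\widehat m$ is a linear smoother, every symmetric procedure has $\sup_{\mathcal M_{\rm sym}}R\gtrsim\delta_n^{1+\gamma}$.*
3. *If $\beta>d$, the unpenalized band has $\sup_{\mathcal M}R\lesssim n^{-1/2}$. Its risk is $\gtrsim n^{-1/2}$ for some law in $\mathcal M_{\rm sym}$ with $c^\star=0$, even when $\widehat m=c^\star$.*

### 3.3. Hyperparameter tuning

No tuning rule can remove the logarithm in Corollary 3.4.

**Theorem 3.6 (Cost of adaptation).** *There are $\kappa,C>0$ such that the following holds for $1\le u\le\kappa\sqrt n$. If a procedure is valid on $\mathcal M$ and $\sup_{\mathcal M}R\le\kappa u/\sqrt n$, then*

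$$R\ge\kappa\,e^{-Cu^2}/\sqrt n$$

*for some law in $\mathcal M_{\rm sym}$ with $c^\star=0$.*

Fix $\zeta>0$ and take $u^2=\zeta\log n/(2C)$. It follows that any valid procedure with risk $O(n^{-1/2-\zeta})$ on $\mathcal M_{\rm sym}$ has risk $\gtrsim\sqrt{\log n/n}$ on $\mathcal M$. For $\beta>d$, the pair of rates in Corollary 3.4 therefore cannot be improved.

When a bound on the asymmetry is known, the quadratic penalty of Allain et al. also works, and its intensity is explicit.

**Proposition 3.7 (Quadratic penalty).** *Let $\beta>d$ and $\epsilon_n\le\bar a\le(\log n)^{-1/\rho}$. In (2), restrict $c$ to $\mathcal G_J$ and replace $K\Psi(c)$ by*

$$\lambda_{\rm pen}\|c-\widehat m\|_n^2,\qquad\lambda_{\rm pen}=K\,\tau(\bar a)/\bar a^2 .$$

*For $K$ large enough, the risk on $\mathcal M(\bar a)$ is $\lesssim n^{-(1+\gamma)/2}+\psi_n(\bar a)$.*

## 4. Comparison of the rates

Each entry of Table 1 is the exponent $x$ of a minimax rate $n^{-x}$. Symmetry improves it exactly when $\beta>d$ or $\gamma>1/2$.

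*Table 1. Minimax exponents.*

| Regime | Symmetric noise | No symmetry |
|---|---|---|
| $\beta>d,\ \gamma<\frac12$ | $\min\{\frac{1+\gamma}2,\frac{3\beta}{4\beta+2d}\}$ | $\frac12$ |
| $\beta>d,\ \gamma\ge\frac12$ | $\frac{(1+\gamma)\beta}{2\beta+d}$ | $\frac12$ |
| $\beta<d,\ \gamma<\frac12$ | $\frac{(1+\gamma)\beta}{(1+2\gamma)\beta+d}$ | $\frac{(1+\gamma)\beta}{(1+2\gamma)\beta+d}$ |
| $\beta<d,\ \gamma\ge\frac12$ | $\frac{(1+\gamma)\beta}{2\beta+d}$ | $\frac{(1+\gamma)\beta}{(1+2\gamma)\beta+d}$ |

**Sampling artifacts.** In the first row, the penalized band beats both ends although the noise is exactly symmetric. Take the Matérn 5/2 space with $d=1$, so that $\beta=3$, and let $\gamma=1/4$. The worst-case exponent is $1/2$ without a penalty and at most $15/28$ for symmetric bands around a linear smoother. With the penalty it is $5/8$.

**Biased predictors.** Let $\beta>d$ and $\bar a=n^{-x}$, with $0<x<\min\{1/2,1/(1+2\gamma+\rho)\}$. On $\mathcal M_{\rm sym}\cap\mathcal M(\bar a)$, the penalized band then beats both ends for every $\gamma\in(0,1]$. With $\beta=3$, $d=1$, $\gamma=1$ and $x=1/5$, the exponent is at most $2/5$ for symmetric bands and $1/2$ without a penalty. With the penalty it is at least $17/30$.

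## 5. Conclusion

Intermediate asymmetry can improve the rate of the excess width, and not only its constant. A single penalty adapts to the unknown amount of asymmetry at a cost of at most $\sqrt{\log n}$.

Our analysis does not count the cost of learning the width profile. It also leaves open the case $\beta=d$, adaptation to $\beta$, and whether a convex program can reach the same rates.

## A. Proofs

### A.1. From excess mass to conformal width

All center functions below are bounded by a constant. Put $F_c(t)=\mathbb P(S_c\le t)$ and $\bar\mu=2\,\mathbb E\mu(X)\in[2/M,2M]$. Define

$$\Lambda(c,t)=1-\alpha+\bar\mu(t-q^\star)-F_c(t),\qquad \Delta(c,t)=|F_c(t)-(1-\alpha)|,$$

and $B(c,t)=|\Lambda(c,t)|+\Delta(c,t)^{1+\gamma}$. Markov's inequality gives $q^\star\lesssim1$.

**Lemma A.1.**

(i) *For $t\ge0$, we have $0\le\Lambda(c,t)\lesssim(\|c-c^\star\|+|t-q^\star|)^{1+\gamma}$.*

(ii) *There is $\eta>0$ such that $\Delta(c,t)\le\eta$ implies $t>q^\star/2$. Moreover, if $|\Lambda(c,t)|+\Delta(c,t)+\Delta(c,t')\le\eta$, then*

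$$\Lambda(c,t')\lesssim B(c,t)+\Delta(c,t')^{1+\gamma}.$$

*Proof.* (i) By Assumption 2.2, for $t\ge0$,

$$\Lambda(c,t)=\mathbb E\int_{I_{c,t}(X)\,\triangle\, I^\star(X)}|p(y|X)-\mu(X)|\,dy. \tag{3}$$

By continuity, $p=\mu$ at both endpoints of $I^\star$. The symmetric difference lies within distance $|c-c^\star|+|t-q^\star|$ of these endpoints. The Hölder condition and $1+\gamma\le2$ give the bound.

(ii) Since $\Lambda(c,q^\star/2)\ge0$, we have $F_c(q^\star/2)\le1-\alpha-M^{-2}$. This proves the first claim, so $\Lambda$ is nonnegative at $t$ and $t'$.

On $[0,\infty)$, the function $F_c$ has the $\gamma$-Hölder derivative $\mathbb E[p(c+w+t|X)+p(c-w-t|X)]$. The second difference of $\Lambda(c,\cdot)$ with step $s$ is therefore $O(|s|^{1+\gamma})$. As in Glaeser's (1963) inequality, we use $\Lambda(c,t-s)\ge0$ to obtain

$$\Lambda(c,t+s)\le2\Lambda(c,t)+C|s|^{1+\gamma},\qquad|s|\le q^\star/2. \tag{4}$$

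Let $z=\Lambda(c,t)+\Delta(c,t)+\Delta(c,t')$. For $s>0$ below a constant, (4) gives

$$F_c(t+s)-F_c(t)\ge\bar\mu s/2-\Lambda(c,t).$$

The right side exceeds $F_c(t')-F_c(t)$ as soon as $s>2z/\bar\mu$. Hence $t'-t\le2z/\bar\mu$ if $\eta$ is small. In the other direction,

$$\bar\mu(t-t')=F_c(t)-F_c(t')+\Lambda(c,t)-\Lambda(c,t')\le z.$$

Now apply (4) with $s=t'-t$. ∎

**Lemma A.2.** *Fix $c$ and $t$. Let $T$ be the $\ell$-th smallest of $n$ independent copies of $S_c$, where $|\ell-(1-\alpha)n|\le2$. Then both $\mathbb EB(c,T)$ and $\mathbb E|I_{c,T}(X)|-\mathbb E|I^\star(X)|$ are*

$$\lesssim\min\{1,B(c,t)\}+n^{-(1+\gamma)/2}.$$

*Proof.* We have $T\ge-M$ and $T_+^2\le\sum_i(S_i)_+^2/(n-\ell+1)$, so $\mathbb ET^2\lesssim1$. Both quantities are thus bounded above by a constant, and we may assume $|\Lambda(c,t)|+\Delta(c,t)\le\eta/2$.

The variable $U=F_c(T)$ has the law $\mathrm{Beta}(\ell,n+1-\ell)$. Hence

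$$|\mathbb EU-(1-\alpha)|\lesssim1/n,\qquad \mathbb E\Delta(c,T)^{1+\gamma}\lesssim n^{-(1+\gamma)/2},$$

and the event $\{\Delta(c,T)>\eta/2\}$ has exponentially small probability. Using Cauchy–Schwarz on this event and Lemma A.1(ii) outside it bounds $\mathbb EB(c,T)$.

The excess width is at most $2(\mathbb ET_+-q^\star)$, and $T>0$ outside the same event. We conclude with the identity

$$\bar\mu(\mathbb ET-q^\star)=\mathbb EU-(1-\alpha)+\mathbb E\Lambda(c,T).\qquad∎$$

### A.2. Fluctuations on the training set

Let $F_{n,c}$ be the empirical distribution function of the training scores, and let $Z(c,t)=F_{n,c}(t)-F_c(t)$.

**Lemma A.3.** *Fix a candidate $c_0$. With probability at least $1-C/n$, all training scores of all candidates lie in $[-M,2n]$. On the same event, for all $t,t'$ in this interval and all candidates $c$,*

$$|Z(c,t)-Z(\widehat m,t)|\lesssim\Psi(c),\qquad |Z(\widehat m,t)|\lesssim\sqrt{\log n/n},$$

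$$|Z(c_0,t)-Z(c_0,t')|\lesssim\sqrt{|t-t'|\log n/n}+\log n/n.$$

*The constants depend only on $M$, $\rho$ and the constants in (1).*

*Proof.* The first assertion follows from $\mathbb P(\max_i|Y_i|>n)\le M/n$.

Put $H_i=u_i^{-\rho}+\log n$. For $i\le J$, we have $H_i/n\lesssim\tau(u_i)\le u_i$. The function $F_c$ is $2M$-Lipschitz. The difference $\mathbf 1\{S_c\le t\}-\mathbf 1\{S_{c'}\le t\}$ has second moment at most $2M\|c-c'\|_{L^1}$.

Take a grid of mesh $1/n$ on $[-M,2n]$. Bernstein's inequality and a union bound give the following with probability at least $1-C/n$. For all $i\le J$, all $c\in\mathcal G_i$, all $c'\in\mathcal G_{i-1}\cup\{\widehat m\}$ (with $\mathcal G_{-1}=\emptyset$) and all grid points $t$,

$$|Z(c,t)-Z(c',t)|\lesssim\sqrt{\|c-c'\|_{L^1}H_i/n}+H_i/n, \tag{5}$$

$$\|c-\widehat m\|_{L^1}\le2\|c-\widehat m\|_n+CH_i/n. \tag{6}$$

In addition, each grid cell contains $O(H_i)$ scores of $c$, and $O(\log n)$ scores of $\widehat m$ and of $c_0$. These counts allow us to round $t$ to the grid. The last two bounds of the lemma follow from the same union bound.

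It remains to prove the first bound. Let $c\in\mathcal G_j$, and let $r$ be as in the definition of $\Psi(c)$. Choose $i_0\le j$ with $u_{i_0}\asymp r$. For $i_0\le i\le j$, choose $c_i\in\mathcal G_i$ within $O(u_i)$ of $c$, with $c_j=c$.

Consecutive functions in this chain differ by $O(u_i)$. By (6), $\|c_{i_0}-\widehat m\|_{L^1}\lesssim u_{i_0}$. Summing (5) along the chain gives

$$|Z(c,t)-Z(\widehat m,t)|\lesssim\sum_{i=i_0}^j\Big(\tau(u_i)+\sqrt{u_i\log n/n}\Big)\lesssim\Psi(c).$$

The sums are geometric because $\rho\ne1$. ∎

### A.3. Proofs of Theorem 3.1 and Proposition 3.7

**Theorem 3.1.** Fix a candidate $c_0$, and let $t_0$ be its $k$-th smallest training score, where $k=\lceil(1-\alpha)n\rceil$. Let $(\widehat c,\widehat t)$ solve (2). Scores are almost surely distinct, so

$$F_{n,\widehat c}(\widehat t)=F_{n,c_0}(t_0)=k/n.$$

Write $\widehat\Lambda=\Lambda(\widehat c,\widehat t)$, $\Lambda_0=\Lambda(c_0,t_0)$, $\widehat\Psi=\Psi(\widehat c)$ and $\Psi_0=\Psi(c_0)$. With

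$$\xi=Z(\widehat c,\widehat t)-Z(c_0,t_0)=F_{c_0}(t_0)-F_{\widehat c}(\widehat t),$$

the definition of $\Lambda$ and optimality in (2) give

$$\widehat\Lambda-\Lambda_0=\bar\mu(\widehat t-t_0)+\xi,\qquad\widehat t-t_0\le K(\Psi_0-\widehat\Psi). \tag{7}$$

We claim that, on the event of Lemma A.3,

$$B(\widehat c,\widehat t)\lesssim B(c_0,t_0)+\Psi_0. \tag{8}$$

This is trivial if $\widehat c$ and $c_0$ are the same candidate. Otherwise, at least one of them lies in some $\mathcal G_j$, so $\widehat\Psi+\Psi_0\gtrsim\log n/n$. On this event $Z$ is uniformly $o(1)$. Lemma A.1 then gives $\widehat t,t_0>0$ and $\widehat\Lambda,\Lambda_0\ge0$.

Passing through $Z(\widehat m,\widehat t)$ and $Z(c_0,\widehat t)$, Lemma A.3 gives

$$|\xi|\lesssim\widehat\Psi+\Psi_0+\sqrt{|\widehat t-t_0|\log n/n}.$$

By (7), $|\widehat t-t_0|\le(M/2)(\widehat\Lambda+\Lambda_0+|\xi|)$. The arithmetic–geometric mean inequality then yields

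$$|\xi|\le C_1(\widehat\Psi+\Psi_0)+\tfrac13(\widehat\Lambda+\Lambda_0), \tag{9}$$

where $C_1$ does not depend on $K$ or $\gamma$. Take $K_0=MC_1$, so that $\bar\mu K\ge2C_1$. Combining (7) and (9),

$$\tfrac23\widehat\Lambda+C_1\widehat\Psi\le\tfrac43\Lambda_0+(\bar\mu K+C_1)\Psi_0 .$$

Hence $\widehat\Lambda+|\xi|\lesssim\Lambda_0+\Psi_0$. Since $\Delta(\widehat c,\widehat t)\le\Delta(c_0,t_0)+|\xi|$ and $|\xi|\le1$, this proves (8).

We now use Lemma A.2 twice. First, we apply it to the calibration sample, conditionally on the training set, with $(c,t)=(\widehat c,\widehat t)$. The exceptional event contributes $O(1/n)$.

Second, we apply it to the training sample with $(c,t)=(c_0,q^\star)$. Here $\Delta(c_0,q^\star)=\Lambda(c_0,q^\star)\lesssim\|c_0-c^\star\|^{1+\gamma}$. We obtain

$$R(\widehat I_K,P)\lesssim n^{-(1+\gamma)/2}+\|c_0-c^\star\|^{1+\gamma}+\mathbb E\Psi(c_0). \tag{10}$$

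If $a\le\epsilon_n$, take $c_0=\widehat m$. Otherwise, take $j\le J$ with $u_j\asymp\epsilon_n$, and take $c_0\in\mathcal G_j$ closest to $c^\star$. Then

$$\|c_0-c^\star\|^{1+\gamma}+\tau(u_j)\lesssim\epsilon_n^{1+\gamma},\qquad\mathbb Er\lesssim a.$$

For $\rho<1$, $\tau$ is increasing and concave, so $\mathbb E\tau(r)\lesssim\tau(a)$. For $\rho>1$, $\tau(r)\le\tau(u_j)$. In both cases $\mathbb E\sqrt{r\log n/n}\lesssim\sqrt{a\log n/n}$. This proves the bound.

For the last assertion, note that $\sqrt{a\log n/n}=\tau(a)\sqrt{a^\rho\log n}$. When $\rho>1$, we also have $\sqrt{\log n/n}=o(\epsilon_n^{1+\gamma})$. ∎

**Proposition 3.7.** For $c\in\mathcal G_J$, the conditions on $\bar a$ give

$$\Psi(c)\lesssim\tau(\bar a)\big(1+\|c-\widehat m\|_n^2/\bar a^2\big).$$

For large $K$, it follows that $2C_1\Psi(c)\le\bar\mu\lambda_{\rm pen}\|c-\widehat m\|_n^2+C\tau(\bar a)$.

The argument from (7) to (10) therefore applies, with $\Psi_0$ replaced in the conclusion by $\tau(\bar a)+\lambda_{\rm pen}\|c_0-\widehat m\|_n^2$. For $c_0\in\mathcal G_J$ closest to $c^\star$, this quantity has expectation $O(\tau(\bar a))$. Also $\|c_0-c^\star\|^{1+\gamma}\lesssim\tau(\bar a)$. ∎

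### A.4. Remaining upper bounds

**The unpenalized band for $\beta>d$.** We use the following maximal inequality (van der Vaart & Wellner, 1996, Theorem 2.14.2). For a class of functions bounded by one, with $L^2$ bracketing numbers $N_{[\,]}$,

$$\mathbb E\sup|P_n-P|\lesssim n^{-1/2}\int_0^1\sqrt{1+\log N_{[\,]}(s)}\,ds.$$

By (1) and Assumption 2.1, the indicators $\mathbf 1\{S_c\le t\}$, over all candidates $c$ and all $t$, satisfy $\log N_{[\,]}(s)\lesssim s^{-2\rho}$. Since $\rho<1$, the variable $\bar Z=\sup|Z|$ has mean $O(n^{-1/2})$.

With $K=0$, (7) gives $\widehat\Lambda\le\Lambda_0+2\bar Z$. Also $\Delta(\widehat c,\widehat t)\le\bar Z+1/n$. If $\widehat\Lambda<0$, then $-M\le\widehat t<0$, which forces $\bar Z\gtrsim1$. In all cases,

$$B(\widehat c,\widehat t)\lesssim B(c_0,t_0)+\bar Z+1/n.$$

Take $c_0\in\mathcal G_J$ closest to $c^\star$ and apply Lemma A.2 as before. This gives $R\lesssim n^{-1/2}$.

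**The point predictor in Corollary 3.4.** On a third sample of size $n$, minimize $\sum_i|Y_i-c(X_i)|$ over $\mathcal G_j$, where $u_j\asymp\delta_n$. Clip the result to $[-M,M]$.

On $\mathcal M_{\rm sym}$, the center $c^\star$ is the conditional median, and the density lies in $[1/M,M]$ within distance $1/M$ of it. The bounded variable $|Y-c(X)|-|Y-c^\star(X)|$ therefore has mean $\asymp\|c-c^\star\|^2$ and second moment at most $\|c-c^\star\|^2$. Bernstein's inequality and $\log|\mathcal G_j|\lesssim n\delta_n^2$ give $\mathbb Ea^2\lesssim\delta_n^2$.

The function $\psi_n$ is nondecreasing and $\psi_n(a)/a^2$ is nonincreasing. Hence $\mathbb E\psi_n(a)\lesssim\psi_n(\delta_n)$.

The logarithmic term of Theorem 3.1 matters only when $a>(\log n)^{-1/\rho}$. By Markov's inequality, this event contributes $o(\delta_n^2)$, and $\delta_n^2\le\psi_n(\delta_n)$. This proves the upper bound on $\mathcal M_{\rm sym}$.

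The upper bounds on $\mathcal M$ follow from Theorem 3.1 and from the preceding bound for the unpenalized band. Together with Theorem 3.3, this proves Corollary 3.4. ∎

**Proposition 3.2.** On a dyadic cube of side $2^{-k}$, consider polynomials of degree less than $\beta$ whose coefficients, in coordinates rescaled to the unit cube, are multiples of $2^{-k\beta}$.

Assign one such polynomial to each dyadic cube down to depth $\lceil j/\beta\rceil$. Require the root polynomial to be bounded by $C$. Require each polynomial at depth $k$ to be within $C2^{-k\beta}$ of its parent's polynomial on its own cube. Let $\mathcal G_j$ consist of the resulting piecewise polynomials at the last depth.

For a suitable $C$, the rounded Taylor polynomials of any $c\in\mathcal F$ form an admissible assignment. Each child has $O(1)$ choices given its parent, so $\log|\mathcal G_j|\lesssim2^{j\rho}$. Truncating the depth gives the second part of (1).

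There are polynomially many cubes and polynomials. Hence there are polynomially many possible score values $t$. For fixed $j$ and $t$, the penalty is nondecreasing in $\|c-\widehat m\|_n$, so it suffices to minimize this norm subject to covering at least $\lceil(1-\alpha)n\rceil$ points.

Both the squared norm and the number of covered points are additive over cubes. Dynamic programming from the leaves, with states (cube, polynomial, number of covered points), solves the problem. ∎

### A.5. Lower bounds

**A family of laws.** Let $X$ be uniform, $w=0$ and $\eta_0=\alpha/4$. Take

$$0<v\le\eta_0/5,\qquad0<\theta\le\theta_0v^\gamma,\qquad\theta_0=\min\{\alpha,1-\alpha\}/4 .$$

Define

$$g(y)=\tfrac12-\tfrac12\operatorname{sgn}(|y|-1)\min\Big\{\frac{\big||y|-1\big|}{v},1\Big\}^{\gamma},\qquad\phi(y)=e^{-(|y|-1-\eta_0)_+/s}.$$

For $c\in\mathcal F$ with $\|c\|_\infty\le1$ and $\iota\in\{0,1\}$, set

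$$p_c(y|x)=b\,\phi\big(y-\iota c(x)\big)+\theta\,g\big(y-c(x)\big).$$

When $\iota=0$, we require $\|c\|_\infty\le4v$. Then $g(\cdot-c(x))$ is supported where $\phi$ is flat. The constants $b$ and $s$ solve

$$2b+\theta\Big(2-\frac{v\gamma}{1+\gamma}\Big)=1-\alpha,\qquad2b(1+\eta_0+s)+2\theta=1 .$$

They are bounded above and below by positive constants depending only on $\alpha$.

Thus $p_c$ is a unimodal density satisfying Assumption 2.1 for $M\ge M_0(\alpha)$. It satisfies Assumption 2.2 with $c^\star=c$, $q^\star=1$ and constant $\mu=b+\theta/2\le1$. It is symmetric about $c$ if $\iota=1$ or $c=0$.

For a set $I\subset\mathbb R$, let

$$L_{c,x}(I)=\int_{I\triangle[c(x)-1,\,c(x)+1]}|p_c(y|x)-\mu|\,dy.$$

Since $\mu$ is constant, $L_{c,x}(I)=\mu(|I|-2)-\{P(Y\in I|x)-(1-\alpha)\}$. Every valid procedure therefore satisfies

$$R\ge\mathbb E\,L_{c,X}(\widehat I(X)). \tag{11}$$

If $c(x)-c'(x)=4v$, then $p_c\ge\mu+\theta/2$ and $p_{c'}\le\mu-\theta/2$ on the interval $[c'(x)+1+v,\ c'(x)+1+3v]$. Hence, for every set $I$,

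$$L_{c,x}(I)+L_{c',x}(I)\ge\theta v. \tag{12}$$

**The terms $\psi_n$ in Theorem 3.3.** Divide $[0,1]^d$ into cubes of side $h$. Let $\varphi_j$ be rescaled copies of a smooth bump with values in $[0,1]$. The bump $\varphi_j$ is supported inside cube $j$ and equals one on its central subcube of side $h/2$.

For signs $\omega_j=\pm1$, put $c_\omega=2v\sum_j\omega_j\varphi_j$. Its Hölder or Sobolev norm is $O(vh^{-\beta})$; for fractional Sobolev orders this follows by interpolation. For $v$ below a constant, we can therefore choose $h\asymp v^{1/\beta}$ with every $c_\omega\in\mathcal F$.

Flipping one sign changes the $g$-term by at most $\theta$, on a set of responses of length $O(v)$ where the density is at least $b$. The function $\sqrt\phi$ has a square-integrable derivative. So the squared Hellinger distance between neighbouring laws is $O(h^d(\theta^2v+\iota v^2))$ per observation.

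Take $\theta=\kappa\min\{v^\gamma,\tau(v)/v\}$ for a small constant $\kappa$. When $\iota=1$, also require $v\le\kappa\delta_n$. Neighbouring laws of the full sample are then within total variation distance $1/2$.

We follow Assouad's argument: average (11) over $\omega$ and apply (12) on each central subcube. This gives

$$\max_\omega R\gtrsim\theta v\asymp\min\{v^{1+\gamma},\tau(v)\}.$$

For part 1, take $\iota=0$. Let $v$ be a small multiple of $\bar a$ if $\rho<1$, and of $\min\{\bar a,\epsilon_n\}$ if $\rho>1$. The right side is then $\asymp\psi_n(\bar a)$. For part 2, take $\iota=1$ and replace $\bar a$ by $\delta_n$.

**The term $n^{-(1+\gamma)/2}$.** Let $P_0$ have $c=0$, $v=\eta_0/5$ and $\theta=\theta_0v^\gamma$. Put

$$V=\min\{|\widehat I(X)\triangle[-1,1]|,1\}.$$

Since $|p_0(y)-\mu|\gtrsim\min\{||y|-1|,1\}^\gamma$, (11) gives $R(\widehat I,P_0)\gtrsim\mathbb E_0V^{1+\gamma}$.

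Let $\tilde p$ be a symmetric triangular density giving mass at most $(1-\alpha)/2$ to $[-1,1]$. Let $P_1$ have conditional density $(1-n^{-1/2})p_0+n^{-1/2}\tilde p$. Both laws are in $\mathcal M_{\rm sym}$, with $c^\star=0$.

Under $P_1$, the interval $[-1,1]$ undercovers by a multiple of $n^{-1/2}$. Validity at $P_1$ therefore forces $\mathbb E_1V\gtrsim n^{-1/2}$.

The likelihood ratio of one observation has mean one and equals $1+O(n^{-1/2})$ uniformly. The likelihood ratio of the sample thus has a bounded moment of order $1+1/\gamma$. Hölder's inequality gives

$$\mathbb E_0V^{1+\gamma}\gtrsim(\mathbb E_1V)^{1+\gamma}\gtrsim n^{-(1+\gamma)/2}.$$

This completes the proof of Theorem 3.3. ∎

**Theorem 3.6.** Take $\iota=0$, $v=\eta_0/5$ and $\theta=u/\sqrt n$. Let $P_0$ have $c=0$, and let $P_1$ have $c\equiv4v$. Their $\chi^2$ divergence is $O(\theta^2)$.

Let $D\in[0,1]$ be the fraction of $[1+v,1+3v]$ contained in $\widehat I(X)$. By (11),

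$$R(\widehat I,P_0)\ge\theta v\,\mathbb E_0D,\qquad R(\widehat I,P_1)\ge\theta v\,\mathbb E_1(1-D).$$

If the second risk is at most $\theta v/2$, then $\mathbb E_1D\ge1/2$. By Cauchy–Schwarz, $(\mathbb E_1D)^2\le e^{Cu^2}\,\mathbb E_0D$. Hence $R(\widehat I,P_0)\ge\theta v\,e^{-Cu^2}/4$. ∎

**Theorem 3.5.** Part 3 follows from Section A.4 and from Theorem 3.6 with $u$ a large constant.

For parts 1 and 2, take $\iota=1$ and $\theta=\theta_0v^\gamma$. An interval centered at $z\ge c(x)+2v$ either misses $c(x)-1+[v,2v]$ or contains $c(x)+1+[v,2v]$. The case $z\le c(x)-2v$ is the mirror image. So, for any interval $I$ centered at $z$,

$$|z-c(x)|\ge2v\quad\Longrightarrow\quad L_{c,x}(I)\ge\theta v/2. \tag{13}$$

Part 1 follows by taking $c\equiv2v$, with $v$ a small multiple of $\bar a$.

For part 2, let $c_\omega=v_1\sum_j\omega_j\varphi_j\in\mathcal F$, with $v_1\asymp\delta_n$, $h\asymp\delta_n^{1/\beta}$ and independent uniform signs. Fix $x$ in the central part of cube $j$, and condition on the inputs and the weights. Let $N_j$ be the number of inputs in that cube.

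The error $\widehat m(x)-c_\omega(x)$ is a linear combination of the signs and the noise variables. These are independent and centered, with variances bounded below and fourth moments bounded above, uniformly in $v$.

The coefficient of $\omega_j$ is $v_1(\sum_iW_i\varphi_j(X_i)-1)$. Either it has modulus at least $v_1/2$, or Cauchy–Schwarz gives $\sum_iW_i^2\ge1/(4N_j)$. The variance of the error is therefore $\gtrsim\min\{v_1^2,1/N_j\}$.

Since $\mathbb EN_j\lesssim\delta_n^{-2}$, this variance is $\gtrsim\delta_n^2$ with probability at least $1/2$. The Paley–Zygmund inequality then gives $\kappa_1,\kappa_2>0$, independent of $v$, such that

$$\mathbb P\big(|\widehat m(x)-c_\omega(x)|\ge\kappa_1\delta_n\big)\ge\kappa_2 .$$

Choose $v=\kappa_1\delta_n/2$. By (11) and (13), the risk averaged over $\omega$ is $\gtrsim\delta_n^{1+\gamma}$. ∎
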